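\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xh}{\hat{x}}
\newcommand{\mh}{\hat{\mu}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Primal-Dual Optimization with Quorums:\\ An Exact Regularization Threshold for Separable Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the block primal-dual algorithm of Hendrickson and Hale, each dual update waits for every primal agent. We determine how far this rule can be relaxed for separable, $\beta$-strongly convex objectives with constraints $Ax\le b$ and dual regularization $\delta$. Primal agents broadcast exact local minimizers, and late reports are discarded. Once a quorum has reported, the dual agents take a simultaneous gradient step, using arbitrarily old values for the stragglers. Let $\sigma$ be the largest spectral norm of the columns of $A$ that belong to a permitted set of stragglers. If $\beta\delta\le\sigma^2$, we construct a problem with the given matrix on which no step-size below $2/\delta$ guarantees convergence. If $\beta\delta>\sigma^2$, an explicit delay-independent step-size gives convergence to the regularized saddle point on every such problem, geometrically in the number of cycles of reports. Two further counterexamples delimit this threshold. Convergence can fail even if every quorum holds a $1-\epsilon$ share of the dual curvature in every direction. If reports are not broadcast, then tolerating $f$ stragglers can require more regularization by a factor of order $\sqrt f$.
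\end{abstract}

\section{Introduction}
Primal-dual methods let a network split a constrained convex program into small pieces. Primal agents choose blocks of the decision variable, and dual agents price the constraints that couple them. Some agents in a large network will be slow or unreachable, and there may be no bound on how long they stay silent. One would like the others to continue without them.

Hendrickson and Hale~\cite{hh20,hh21} developed a block algorithm that allows unbounded delays in primal computations and communications. It uses a Lagrangian regularized by $-\frac\delta2\|\mu\|^2$, sends each dual update to all primal agents, and discards messages computed from an outdated dual variable. It also keeps a barrier: a dual agent may act only after a new value has arrived from \emph{every} primal agent~\cite[Algorithm~2, Step~6]{hh20}, or from every primal agent in its constraints~\cite{hh21}. A single silent agent can therefore stall the dual iteration. We ask how many agents can be left out of this barrier.

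Several lines of work allow updates from partial information. The partial barrier for ADMM in~\cite{zk14} and the primal-dual methods in~\cite{lp18,cl21,lyw25} assume bounded delays. A centralized dual update fed by asynchronous primal agents is studied in~\cite{hne17}. Reusing old primal values amounts to an incremental aggregated gradient method on the dual. The usual guarantees for that method take a step-size that shrinks with the delay bound~\cite{gop17,fj21}, or that diminishes as the delays grow~\cite{wmfj22}. Fixed step-sizes under unbounded delays are classically handled by contraction in a block-maximum norm~\cite{cm69,bt89}, but converting a Euclidean bound to that norm loses the square root of the number of blocks; see, e.g.,~\cite[Corollary~1]{bd18}. One can also tolerate unbounded delays by changing the update law so that it averages iterates~\cite{mim20}. We keep the dual gradient law of~\cite{hh20}, and our lower bounds concern that law. We know of no earlier necessary and sufficient condition for it under a quorum rule.

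Our setting is narrower than that of~\cite{hh20} in three ways. The objective is separable and the constraints are affine. Primal agents report exact minimizers. Reports are broadcast, so that all dual agents update together. If no agent may be skipped, this is ordinary dual gradient ascent. For an arbitrary family $\cS$ of sets of agents that may be skipped, we show that convergence can be guaranteed for all problems and all delays if and only if
\begin{equation}\label{eq:main}
\beta\delta>\max_{S\in\cS}\|A_S\|^2 ,
\end{equation}
where $A_S$ consists of the columns of $A$ owned by the agents in $S$.

Our first contribution is a set of counterexamples. Theorem~\ref{thm:lower} shows that~\eqref{eq:main} is necessary for every $A$ and $\cS$. Theorem~\ref{thm:majority} shows that an overwhelming majority cannot take the place of regularization, even for a quadratic problem with an interior saddle point. Theorem~\ref{thm:broadcast} shows that broadcasting is needed for any threshold of the order of~\eqref{eq:main}.

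Our second contribution, and the main one, is that~\eqref{eq:main} is sufficient (Theorem~\ref{thm:upper}). Stragglers hold values computed at different times, and the set of stragglers may change at every update. Nevertheless, nothing is lost in the dimension or even in the constant. The proof compares each agent's report with a moving average of its past reports, as in the multipliers of Zames and Falb~\cite{zf68}. It checks a storage function only at reporting times, as in the analysis of sampled-data systems~\cite{s12}. The new step is Lemma~\ref{lem:agent}, which charges half of the cost of staleness to the current stragglers and half to an average of past stragglers.

Section~\ref{sec:background} fixes the problem, and Section~\ref{sec:algorithm} gives the algorithm and the counterexamples. Section~\ref{sec:convergence} proves convergence, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} lists open questions. The counterexamples are proved in the appendix.

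\section{Background and Problem Statement}\label{sec:background}
There are $N$ primal agents and $m$ dual agents. Primal agent $i$ owns a block $x_i\in\R^{n_i}$ and the matching columns $A_i$ of a matrix $A=[A_1\ \cdots\ A_N]$ with $m$ rows. Unmarked norms are Euclidean for vectors and spectral for matrices.

\begin{problem}\label{prob:one}
Minimize $\sum_{i=1}^N h_i(x_i)$ subject to $Ax\le b$ and $x\in X=X_1\times\cdots\times X_N$. \hfill$\lozenge$
\end{problem}

\begin{assumption}\label{as:h}
Each $X_i$ is a non-empty compact convex set, and $h_i$ is continuous and $\beta$-strongly convex on it, with $\beta>0$. \hfill$\triangle$
\end{assumption}

For smooth $h_i$ and scalar blocks, this is the $\beta$-diagonal dominance assumed in~\cite{hh20}. Following that paper, we fix $\delta>0$ and set
\[
L_\delta(x,\mu)=\sum_{i=1}^N h_i(x_i)+\mu^T(Ax-b)-\frac\delta2\|\mu\|^2 .
\]
Dual variables are confined to $M=[0,B]^m$. In~\cite{hh20}, the bound $B$ is computed from a Slater point. Here it can be any positive number.

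\begin{problem}\label{prob:two}
Find the saddle point $(\xh,\mh)$ of $L_\delta$ on $X\times M$. \hfill$\lozenge$
\end{problem}

This point exists and is unique. We write $\hat L=L_\delta(\xh,\mh)$. All of our convergence statements refer to Problem~\ref{prob:two}.

\section{Primal-Dual Algorithm with Quorums}\label{sec:algorithm}

\subsection{Overview of Approach}
After each dual update, the primal agents minimize $L_\delta$ over their own blocks. An agent that finishes sends its minimizer, which we call a \emph{report}, to all dual agents. The agents whose reports are missing at the next dual update are the \emph{stragglers}, and the others form the \emph{quorum}.

\begin{definition}
A \emph{straggler family} is a non-empty family $\cS$ of subsets of $\{1,\dots,N\}$ that is closed under taking subsets. With $A_S=[A_i]_{i\in S}$ and $\|A_\emptyset\|=0$, its \emph{weight} is
\[
\sigma=\max_{S\in\cS}\|A_S\| .
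\]
The family of all sets of at most $f$ agents is denoted $\cS_f$.
\end{definition}

Thus $\cS_0$ is the barrier of~\cite{hh20}, and $\cS_N$ imposes no waiting at all.

\subsection{Statement of Algorithm}
\noindent\textbf{Algorithm 1.}

\noindent Step 0: Give all agents the same arbitrary $x(0)\in X$ and $\mu(0)\in M$, and set $t=0$.

\noindent Step 1: Each dual agent computes its own entry of
\begin{equation}\label{eq:dual}
\mu(t+1)=\Pi_M\big[\mu(t)+\rho\big(Ax(t)-b-\delta\mu(t)\big)\big]
\end{equation}
and sends it to the primal agents. Reports based on earlier dual variables are discarded from now on.

\noindent Step 2: The round closes at any moment when the set $S(t+1)$ of agents that have not reported belongs to $\cS$. The dual agents then hold
\[
x_i(t+1)=\begin{cases}
\arg\min_{x_i\in X_i}\ h_i(x_i)+\mu(t+1)^TA_ix_i & i\notin S(t+1),\\
x_i(t) & i\in S(t+1).
\end{cases}
\]

\noindent Step 3: Increase $t$ by one and repeat from Step 1.

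\medskip
An \emph{execution} is a choice of initial point and of sets $S(1),S(2),\ldots\in\cS$ that satisfies the following.

\begin{assumption}\label{as:fair}
Every primal agent is in the quorum infinitely often. \hfill$\triangle$
\end{assumption}

The gaps between an agent's reports may be unbounded. As in~\cite{hh20,hne17}, we therefore measure progress in cycles. Let $t_0=0$, and let $t_{j+1}$ be the first time such that every primal agent has reported in $(t_j,t_{j+1}]$. Set $\mathrm{ops}(t)=\max\{j:t_j\le t\}$. Throughout, we write
\[
\theta=\rho\delta,\qquad \lambda=1-\theta .
\]

\subsection{Counterexamples}
The first counterexample applies to every matrix and every straggler family.

\begin{theorem}\label{thm:lower}
Fix $A$, $\cS$, and $\beta,\delta,B>0$ with $\beta\delta\le\sigma^2$. There are a vector $b$, boxes $X_i$, and quadratics $h_i$ satisfying Assumption~\ref{as:h} such that, for every $\rho\in(0,2/\delta)$, some execution of Algorithm~1 has $\limsup_t\|\mu(t)-\mh\|\ge B/12$.
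\end{theorem}
\emph{Proof:} Given in the appendix. \hfill$\blacksquare$

In that example the punctual agents sit on the boundary of their sets and do not respond to $\mu$. One might expect a responsive quorum to outvote the stragglers. Suppose that each $h_i$ has Hessian $\beta I$ and that no projection is active. A set $S$ then contributes $A_SA_S^T/\beta$ to the curvature of the dual function. If $m=1$ and $\rho$ is small, Equation~\eqref{eq:dual} expresses $\mu(t+1)-\mh$ as a combination of past errors whose coefficients have absolute sum at most
\[
1-\rho\Big(\delta+\frac{\|A\|^2-2\|A_{S(t)}\|^2}{\beta}\Big).
\]
With one constraint, then, a quorum holding half of the curvature suffices for every $\delta>0$. With many constraints, no fixed share suffices.

\begin{theorem}\label{thm:majority}
Fix $\beta,\delta>0$, $\epsilon\in(0,1)$, and an even integer $f\ge e^{22/\epsilon}$. There is an instance of Problem~\ref{prob:two} with scalar blocks, $h_i''\equiv\beta$, $\|A\|^2\le3f\beta\delta$, and a saddle point interior to $X\times M$, such that
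\[
A_SA_S^T\preceq\epsilon\,AA^T\qquad\text{for all }S\in\cS_f .
\]
For every $\rho\in(0,1/(4f\delta)]$, Algorithm~1 with $\cS_f$ has a periodic execution on this instance in which $f$ primal variables stay at distance $1$ from their optimal values.
\end{theorem}
\emph{Proof:} Given in the appendix. \hfill$\blacksquare$

The algorithm in~\cite{hh20} lets a primal value reach only some of the dual agents. Consider the corresponding variant of Algorithm~1, in which each dual agent keeps its own copy of $x$ and a round may close once each dual agent lacks at most $f$ reports. Dual updates remain simultaneous, and late reports are still discarded.

\begin{theorem}\label{thm:broadcast}
Let $N\ge f=4^k$, $B>\beta$, and $\beta\delta<(\sqrt f-1)/2$. There is a problem satisfying Assumption~\ref{as:h}, with $\|A\|=\sigma=1$, on which this variant can fail to converge for every $\rho\in(0,1/\delta)$, although each dual agent hears from each primal agent infinitely often.
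\end{theorem}
\emph{Proof:} Given in the appendix. \hfill$\blacksquare$

\section{Convergence}\label{sec:convergence}
We now show that Theorem~\ref{thm:lower} is sharp. Throughout this section, Assumptions~\ref{as:h} and~\ref{as:fair} hold, $\beta\delta>\sigma^2$, and the step-size satisfies
\begin{equation}\label{eq:step}
0<\rho\delta<1,\qquad \sigma^2+3\rho\delta\|A\|^2<\beta\delta .
\end{equation}
We first prove an inequality for a single primal agent. We then sum it over the agents to bound the total dual ascent, and finally convert that bound into a rate.

\subsection{An Inequality for One Primal Agent}
\begin{definition}
The \emph{moving average} of a sequence $y(0),y(1),\ldots$ is given by $\bar y(0)=0$ and $\bar y(t+1)=\lambda\bar y(t)+\theta y(t)$.
\end{definition}

In the next lemma, $z$ is the price offered to an agent, $y$ is its latest report, and $s$ indicates when it is a straggler. The sequence $z$ is arbitrary. We write $\varphi^*$ for the convex conjugate of $\varphi$.

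\begin{lemma}\label{lem:agent}
Let $\varphi$ be a closed, $\beta$-strongly convex, extended-real function on a Euclidean space, with $\min\varphi=\varphi(0)=0$. Let $z(t)$ be vectors and let $s(t)\in\{0,1\}$, with $s(0)=0$. Set $y(t)=\nabla\varphi^*(z(t))$ if $s(t)=0$, and $y(t)=y(t-1)$ otherwise. With $d(t)=z(t+1)-z(t)$, for every $T\ge1$,
\[
\beta\sum_{t<T}d(t)^T\big(2\bar y(t)-y(t)\big)\le\frac{\|z(0)\|^2+\|z(T)\|^2}{2}+\sum_{t<T}\omega(t)\|d(t)\|^2 ,
\]
where
\[
\omega(t)=3+\frac{s(t+1)+\bar s(t+1)}{2\theta}.
\]
\end{lemma}

\emph{Proof:} Dividing $\varphi$ and $z$ by $\beta$, we may take $\beta=1$. Then $\nabla\varphi^*$ is $1$-Lipschitz and $0\le\varphi^*(z)\le\frac12\|z\|^2$. We may also set $s(T)=0$, which leaves the left side unchanged and does not increase the right side. At each time with $s(t)=0$, define
\[
\Gamma(t)=\varphi(\bar y(t))+\varphi^*(z(t))-z(t)^T\bar y(t),\qquad
U(t)=(2-\bar s(t))\,\Gamma(t)-\varphi^*(z(t)).
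\]
The function $y\mapsto\varphi(y)+\varphi^*(z(t))-z(t)^Ty$ is $1$-strongly convex and has minimum value zero at $y(t)$. Hence $\Gamma(t)\ge\frac12\|y(t)-\bar y(t)\|^2$. Also, $U(0)=\varphi^*(z(0))$ and $U(T)\ge-\varphi^*(z(T))$.

Let $t'$ and $t''=t'+\ell+1$ be consecutive times with $s=0$, where $\ell\ge0$. Write $d_k=d(t'+k)$ and $\omega_k=\omega(t'+k)$. By telescoping, it suffices to show that
\begin{equation}\label{eq:episode}
F:=U(t'')-U(t')+\sum_{k=0}^{\ell}d_k^T\big(2\bar y(t'+k)-y(t')\big)\le\sum_{k=0}^{\ell}\omega_k\|d_k\|^2 .
\end{equation}

\paragraph*{(i) Reduction to a quadratic form}
Set
\[
w=y(t')-\bar y(t'),\quad \Delta=\sum_{k=0}^\ell d_k,\quad \eta=\lambda^\ell,\quad u=1-\bar s(t'),\quad v=\theta+\lambda u .
\]
Then $0\le u\le v\le\min\{1,u+\theta\}$. The moving averages satisfy $y(t')-\bar y(t'+k)=\lambda^kw$ for $0\le k\le\ell+1$, and $1-\bar s(t'+k+1)=\lambda^kv$ for $0\le k\le\ell$. In particular,
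\begin{equation}\label{eq:omega}
\omega_k=3+\frac{2-\lambda^kv}{2\theta}\quad(k<\ell),\qquad \omega_\ell=3+\frac{1-\eta v}{2\theta}.
\end{equation}
Define
\[
R=\varphi^*(z(t''))-\varphi^*(z(t'))-y(t')^T\Delta\le\tfrac12\|\Delta\|^2,\qquad E=\Gamma(t')-\tfrac12\|w\|^2\ge0 .
\]
Since $\bar y(t'')=(1-\lambda\eta)y(t')+\lambda\eta\,\bar y(t')$, strong convexity gives
\begin{align*}
\Gamma(t'')&=\big[\varphi(\bar y(t''))+\varphi^*(z(t'))-z(t')^T\bar y(t'')\big]+\lambda\eta\,w^T\Delta+R\\
&\le\lambda\eta E+\tfrac12\lambda^2\eta^2\|w\|^2+\lambda\eta\,w^T\Delta+R .
\end{align*}
By the definitions of $U$ and $R$,
\[
F=(1+\eta v)\Gamma(t'')-(1+u)\Gamma(t')-R-2\sum_{k=0}^\ell\lambda^kw^Td_k .
\]
With $c=\lambda\eta(1+\eta v)$, the last two displays yield
\[
F\le\eta vR-\sum_{k=0}^\ell(2\lambda^k-c)w^Td_k-(1+u-c)E-\tfrac12(1+u-c\lambda\eta)\|w\|^2 .
\]
We have $c\le\eta\lambda(1+v)=\eta(1-\theta^2+\lambda^2u)\le\eta(1+u)$. Thus the term in $E$ can be dropped, and
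\[
1+u-c\lambda\eta\ge(1+u)(1-\lambda\eta^2)\ge\theta(1+u)(1+\lambda)\sum_{k<\ell}\lambda^{2k}+\theta\eta^2 .
\]
Therefore
\begin{equation}\label{eq:quad}
F\le\frac{\eta v}{2}\|\Delta\|^2-\sum_{k=0}^\ell(2\lambda^k-c)w^Td_k-\frac\theta2\Big((1+u)(1+\lambda)\sum_{k<\ell}\lambda^{2k}+\eta^2\Big)\|w\|^2 .
\end{equation}

\paragraph*{(ii) Elimination of $\Delta$ and $w$}
Because $\sum_{k<\ell}\theta\lambda^k+\eta=1$, the Cauchy--Schwarz inequality gives
\[
\|\Delta\|^2\le\sum_{k<\ell}\frac{\|d_k\|^2}{\theta\lambda^k}+\frac{\|d_\ell\|^2}{\eta}.
\]
For $k<\ell$ we have $0\le2\lambda^k-c\le\lambda^k(2-c)$, while $2\lambda^\ell-c=\eta\big(2\theta+\lambda(1-\eta v)\big)$. Pair each cross term in~\eqref{eq:quad} with the corresponding multiple of $\|w\|^2$, and complete the square. This gives $F\le\sum_k\kappa_k\|d_k\|^2$, where
\[
\kappa_k=\frac1{2\theta}\Big(v\lambda^{\ell-k}+\frac{(2-c)^2}{(1+u)(1+\lambda)}\Big)\quad(k<\ell),\qquad
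\kappa_\ell=\frac v2+\frac{\big(2\theta+\lambda(1-\eta v)\big)^2}{2\theta}.
\]

\paragraph*{(iii) Comparison with $\omega_k$}
Convexity of the square gives $\big(2\theta+\lambda(1-\eta v)\big)^2\le4\theta+1-\eta v$, so $\kappa_\ell\le\omega_\ell$. For $k<\ell$ we have $\lambda^k+\lambda^{\ell-k}\le1+\eta$. By~\eqref{eq:omega}, it remains to prove
\begin{equation}\label{eq:scalar}
\frac{(2-c)^2}{(1+u)(1+\lambda)}+v(1+\eta)\le2+6\theta .
\end{equation}
Let $c_0=\eta(1+\eta u)$. Since $v\ge u$, we have $0\le2-c\le\lambda(2-c_0)+2\theta$, and hence $(2-c)^2\le\lambda(2-c_0)^2+4\theta$. Using $\lambda/(1+\lambda)\le\frac12$ and $v\le u+\theta$, the left side of~\eqref{eq:scalar} is at most
\[
6\theta+\Big[\frac{(2-\eta-\eta^2u)^2}{2(1+u)}+u(1+\eta)\Big].
\]
The bracket is convex in $u\in[0,1]$. At $u=0$ it equals $\frac12(2-\eta)^2\le2$. At $u=1$ it equals $\frac14(1-\eta)^2(2+\eta)^2+1+\eta$, which is at most $2$ because $(1-\eta)(2+\eta)^2=4-3\eta^2-\eta^3\le4$. This proves~\eqref{eq:scalar}, and with it~\eqref{eq:episode}. \hfill$\blacksquare$

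\subsection{Dual Convergence}
Below, $C$ denotes a constant that may change from line to line. It may depend on the problem, on $\cS$, and on $\rho$, but not on the execution. Set $\Lambda(t)=L_\delta(x(t),\mu(t))$, and define the dual ascent and the primal descent in round $t$ by
\[
a(t)=L_\delta(x(t),\mu(t+1))-\Lambda(t),\qquad r(t)=L_\delta(x(t),\mu(t+1))-\Lambda(t+1).
\]
Then $\Lambda(t+1)-\Lambda(t)=a(t)-r(t)$, and $r(t)\ge0$. Let
\[
p(t)=\mu(t+1)-\mu(t),\qquad \zeta(t)=Ax(t)-b-\delta\mu(t)-p(t)/\rho .
\]
By~\eqref{eq:dual}, $\zeta(t)$ lies in the normal cone of $M$ at $\mu(t+1)$. Hence $p(t)^T\zeta(t)\ge0$, and
\begin{equation}\label{eq:a}
a(t)=p(t)^T\zeta(t)+\Big(\frac1\rho-\frac\delta2\Big)\|p(t)\|^2\ge0 .
\end{equation}
For $t\ge t_1$, let $\tau_i(t)\le t$ be the time of agent $i$'s latest report. Let $\varepsilon(t)$ be the largest value of $\|\mu(\tau)-\mh\|$ over $\tau\in\{t,\tau_1(t),\dots,\tau_N(t)\}$.

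\begin{lemma}\label{lem:total}
For all $T>t'\ge t_1$,
\[
\sum_{t'<t<T}a(t)\le C\big(\varepsilon(t')^2+\|\mu(T)-\mh\|\big)\qquad\text{and}\qquad\Lambda(t'+1)-\hat L\le C\varepsilon(t')^2 .
\]
\end{lemma}

\emph{Proof:} Shift time so that $t'=0$, and write $\varepsilon=\varepsilon(0)$. The vector $\hat\zeta=A\xh-b-\delta\mh$ is normal to $M$ at $\mh$. Set $\nu=\mu-\mh$, $y=x-\xh$, and $\xi=\zeta-\hat\zeta$. Reports are Lipschitz in $\mu$ and $\Pi_M$ is non-expansive, so $y(0)$, $\nu(1)$, $p(0)$, $\xi(0)$, and $y(1)$ all have norm at most $C\varepsilon$.

By definition, $Ay-\xi=\delta\nu+p/\rho$. Equivalently, $\delta\nu(t+1)=\lambda\delta\nu(t)+\theta(Ay(t)-\xi(t))$, and so $A\bar y(t)-\bar\xi(t)=\delta\nu(t)-\lambda^t\delta\nu(0)$. Combining these identities,
\[
A(2\bar y-y)-(2\bar\xi-\xi)=\delta\nu-p/\rho-2\lambda^t\delta\nu(0).
\]
Multiply by $-p(t)^T$ and sum over $t<T$. We use
\[
-2p(t)^T\nu(t)=\|\nu(t)\|^2-\|\nu(t+1)\|^2+\|p(t)\|^2,\qquad
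\tfrac12\|p(t)\|^2+2\lambda^tp(t)^T\nu(0)\ge-2\lambda^{2t}\|\nu(0)\|^2
\]
to obtain
\begin{equation}\label{eq:balance}
\frac1\rho\sum_{t<T}\|p\|^2\le\sum_{t<T}(-A^Tp)^T(2\bar y-y)+\sum_{t<T}p^T(2\bar\xi-\xi)+C\varepsilon^2+\frac\delta2\|\nu(T)\|^2 .
\end{equation}

\paragraph*{(i) The primal sum}
Let $\varphi_i(y_i)=h_i(\xh_i+y_i)-h_i(\xh_i)+\mh^TA_iy_i$ on $X_i-\xh_i$, and $+\infty$ elsewhere. For $t\ge1$, let $z_i(t)=-A_i^T\nu(t)$ and let $s_i(t)$ indicate whether $i\in S(t)$. Set $z_i(0)=-A_i^T\nu(\tau_i(0))$ and $s_i(0)=0$. Lemma~\ref{lem:agent} applies to each agent, with $d_i(t)=-A_i^Tp(t)$ for $t\ge1$. The terms with $t=0$ are at most $C\varepsilon^2$ in absolute value.

For any vector $p$ and any $t\ge0$, we have $\sum_is_i(t)\|A_i^Tp\|^2\le\sigma^2\|p\|^2$. The same bound holds for $\bar s_i(t)$, because the vector $\bar s(t)$ is a non-negative combination of earlier vectors $s(\tau)$ with total weight at most one. Summing Lemma~\ref{lem:agent} over $i$ therefore gives
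\begin{equation}\label{eq:primalsum}
\sum_{t<T}(-A^Tp)^T(2\bar y-y)\le\frac1\beta\Big(3\|A\|^2+\frac{\sigma^2}\theta\Big)\sum_{t<T}\|p\|^2+C\big(\varepsilon^2+\|\nu(T)\|^2\big).
\end{equation}

\paragraph*{(ii) The projection sum}
The function $\psi(\xi)=\max_{\mu\in M}(\hat\zeta+\xi)^T(\mu-\mh)$ is convex and non-negative, with $\psi(0)=0$. At $\xi(t)$ the maximum is attained by $\mu(t+1)$, so $\nu(t+1)$ is a subgradient there. Hence
\[
\psi(\bar\xi(t+1))-\psi(\bar\xi(t))\le\theta\big(\psi(\xi(t))-\psi(\bar\xi(t))\big)\le\nu(t+1)^T\big(\bar\xi(t+1)-\bar\xi(t)\big).
\]
Summation by parts now gives
\[
\sum_{t<T}p^T\bar\xi=\nu(T)^T\bar\xi(T)-\sum_{t<T}\nu(t+1)^T\big(\bar\xi(t+1)-\bar\xi(t)\big)\le\nu(T)^T\bar\xi(T).
\]
Next, $\hat\zeta^T\nu(T)\le0$ and $\zeta(0)^T\nu(1)\ge0$, so
\[
\sum_{t<T}p^T\xi=p(0)^T\xi(0)+\hat\zeta^T\big(\nu(1)-\nu(T)\big)+\sum_{0<t<T}p^T\zeta\ \ge\ -\xi(0)^T\nu(0)+\sum_{0<t<T}p^T\zeta .
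\]
Insert these two bounds and~\eqref{eq:primalsum} into~\eqref{eq:balance}. Since $\nu$ and $\bar\xi$ are bounded by compactness,
\[
\frac{\beta\delta-\sigma^2-3\theta\|A\|^2}{\beta\theta}\sum_{t<T}\|p\|^2+\sum_{0<t<T}p^T\zeta\le C\big(\varepsilon^2+\|\nu(T)\|\big).
\]
The leading coefficient is positive by~\eqref{eq:step}, and~\eqref{eq:a} gives the first claim.

For the second claim, $L_\delta(\xh,\mu(1))\le\hat L$ implies $\Lambda(1)-\hat L\le\sum_i\varphi_i(y_i(1))+\nu(1)^TAy(1)$. Each $y_i(1)$ minimizes $\varphi_i(y_i)-z^Ty_i$ for $z=z_i(0)$ or $z=z_i(1)$. Comparing with $y_i=0$ gives $\varphi_i(y_i(1))\le z^Ty_i(1)\le C\varepsilon^2$. \hfill$\blacksquare$

A cycle can contain arbitrarily many rounds, so small steps alone do not imply a small error. The next lemma gives a bound that is independent of the length of the cycle.

\begin{lemma}\label{lem:cycle}
Let $D=\sum_{t=t_j}^{t_{j+1}}\big(a(t)+r(t)\big)$. Then $\|\mu(t)-\mh\|^2\le CD$ for all $t\in[t_j,t_{j+1}]$.
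\end{lemma}

\emph{Proof:} Let $P(x)=\max_{\mu\in M}L_\delta(x,\mu)$, with maximizer $\mu^*(x)$. The point $\mu(t+1)$ maximizes
\[
\Lambda(t)+\nabla_\mu L_\delta(x(t),\mu(t))^T(\mu-\mu(t))-\frac1{2\rho}\|\mu-\mu(t)\|^2
\]
over $M$. This function is at most $L_\delta(x(t),\mu)$, and at $\lambda\mu(t)+\theta\mu^*(x(t))$ it equals $\Lambda(t)+\theta\big(P(x(t))-\Lambda(t)\big)$. Thus, for $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{eq:gap}
P(x(t))-\Lambda(t)\le a(t)/\theta\le D/\theta .
\end{equation}
Write $x^0=x(t_j)$ and $\mu^0=\mu(t_j)$, and define
\[
G_i(\mu)=h_i(x_i^0)+\mu^TA_ix_i^0-\min_{x_i\in X_i}\big(h_i(x_i)+\mu^TA_ix_i\big).
\]
Let $J(t)$ be the set of agents that report in $(t_j,t]$. Then $L_\delta(x(t),\mu^0)\ge\Lambda(t_j)-\sum_{i\in J(t)}G_i(\mu^0)$ and $\Lambda(t)\le\Lambda(t_j)+D$. By~\eqref{eq:gap} and $a(t)\ge0$, each of $\mu^0$, $\mu(t)$, and $\mu(t+1)$ therefore maximizes $L_\delta(x(t),\cdot)$ to within $2D/\theta+\sum_{i\in J(t)}G_i(\mu^0)$. Strong concavity gives
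\begin{equation}\label{eq:drift}
\|\mu(t)-\mu^0\|^2+\|\mu(t+1)-\mu^0\|^2\le C\Big(D+\sum_{i\in J(t)}G_i(\mu^0)\Big).
\end{equation}
If agent $i$'s first report in this cycle is at time $t+1$, then $G_i(\mu(t+1))\le r(t)\le D$. The function $G_i$ is non-negative and has a Lipschitz gradient on $\R^m$, so
\[
G_i(\mu^0)\le2G_i(\mu(t+1))+C\|\mu(t+1)-\mu^0\|^2 .
\]
Use~\eqref{eq:drift} and induct over the $N$ agents in the order of their first reports. This gives $\sum_iG_i(\mu^0)\le CD$. Finally,
\[
\frac\delta2\|\mu^0-\mh\|^2\le\hat L-L_\delta(\xh,\mu^0)\le P(x^0)-\Lambda(t_j)+\sum_iG_i(\mu^0)\le CD,
\]
and~\eqref{eq:drift} extends this bound to the whole cycle. \hfill$\blacksquare$

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:h} hold, let $\beta\delta>\sigma^2$, and let $\rho$ satisfy~\eqref{eq:step}. There are $K>0$ and $q\in(0,1)$, depending only on the problem, $\cS$, and $\rho$, such that every execution of Algorithm~1 satisfies
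\[
\|x(t)-\xh\|+\|\mu(t)-\mh\|\le Kq^{\mathrm{ops}(t)}\qquad\text{for all }t.
\]
\end{theorem}

\emph{Proof:} By Lemma~\ref{lem:total} and compactness, $\sum_ta(t)<\infty$. Since $\Lambda$ is bounded, $\sum_tr(t)<\infty$ as well. Hence $D_j=\sum_{t\ge t_j}(a(t)+r(t))$ tends to zero. Lemma~\ref{lem:cycle} gives $\mu(t)\to\mh$, and then $x(t)\to\xh$ and $\Lambda(t)\to\hat L$.

Now let $T\to\infty$ in Lemma~\ref{lem:total}, with $t'=t_{j+1}$. Together with Lemma~\ref{lem:cycle}, this gives
\[
D_{j+2}\le\sum_{t>t'}\big(a(t)+r(t)\big)=2\sum_{t>t'}a(t)+\Lambda(t'+1)-\hat L\le C\varepsilon(t')^2\le C(D_j-D_{j+2}).
\]
The last step uses $\tau_i(t')\in(t_j,t_{j+1}]$ for all $i$. Thus $D_{j+2}\le\frac{C}{1+C}D_j$. Moreover, $D_2\le C\varepsilon(t_1)^2\le C$, so $D_j\le Cq^{2j}$ for $j\ge2$ and some $q<1$.

For $t\ge t_{j+1}$, Lemma~\ref{lem:cycle} gives $\varepsilon(t)^2\le CD_j$, and we have $\|x(t)-\xh\|+\|\mu(t)-\mh\|\le C\varepsilon(t)$. The first three cycles are covered by compactness. \hfill$\blacksquare$

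\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} together establish~\eqref{eq:main}. If $\beta\delta\ge2\sigma^2$, then~\eqref{eq:step} allows any $\rho<\min\{1/\delta,\ \beta/(6\|A\|^2)\}$. This is within a constant factor of the limit $2/(\delta+\|A\|^2/\beta)$ for synchronous dual ascent. We make no claim that $q$ is sharp: the induction in Lemma~\ref{lem:cycle} can lose a factor exponential in $N$.
\end{remark}

\section{Example}\label{sec:example}
Suppose that $N$ agents share one resource, with $h_i(x_i)=\frac\beta2(x_i-1)^2$, $X_i=[0,1]$, $B=\beta$, and the constraint $\sum_ix_i\le N/2$. For $\cS_f$ we have $\sigma^2=f$ and $\|A\|^2=N$. Theorem~\ref{thm:upper} applies with $\delta=2f/\beta$ and any $\rho<\beta/(6N)$. The saddle point has $\mh=\beta N/(2N+4f)$ and exceeds the capacity by $\delta\mh<f$. With $N=10^4$, each dual update can therefore ignore any $100$ agents, and the limit exceeds the capacity by less than $2\%$.

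The threshold need not grow with $f$. If $A$ has orthonormal columns, then $\sigma=1$ for every $f\ge1$. The condition $\beta\delta>1$, which is needed to skip a single agent, then removes the barrier entirely. The matrix in Theorem~\ref{thm:broadcast} is of this type when $N=f$, so the failure there is due only to the lack of broadcast.

\section{Conclusion}\label{sec:conclusion}
For separable problems with affine constraints and exact broadcast reports, the barrier in front of a dual gradient step can be replaced by a quorum exactly when $\beta\delta$ exceeds the squared norm of the columns that may be missing. We have not treated coupled objectives, inexact reports, or dual agents that update at different times. It is also open whether the share $\epsilon$ in Theorem~\ref{thm:majority}, which is inversely proportional to $\log(\|A\|^2/\beta\delta)$, has the smallest order that can destabilize a quadratic problem.

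\appendix

\emph{Proof of Theorem~\ref{thm:lower}:}
Choose $S\in\cS$ and a unit vector $v$ with $A_SA_S^Tv=\sigma^2v$. Set $\beta'=\sigma^2/\delta\ge\beta$, $\mh=\frac B2\one$, and $b=-\delta\mh$, and take $R\ge\sigma B/\beta'$. For $i\in S$, let
\[
X_i=[-R,R]^{n_i},\qquad h_i(x_i)=\tfrac{\beta'}2\|x_i\|^2-\mh^TA_ix_i .
\]
For $i\notin S$, let $X_i=[0,R]^{n_i}$ and $h_i(x_i)=\frac\beta2\|x_i\|^2+c\,\one^Tx_i$, where $c>\max_{\mu\in M}\|A^T\mu\|_\infty$. These agents report in every round, and their reports are always zero. The saddle point is $(0,\mh)$.

Suppose that the agents in $S$ report when $\mu=\mh+\alpha v$, with $|\alpha|\le B/6$, and then fall silent. Their reports are $x_S=-\alpha A_S^Tv/\beta'$, so $Ax=-\delta\alpha v$. After $T$ dual updates,
\[
\mu=\mh-(1-2\lambda^T)\alpha v .
\]
No projection is active, because $|1-2\lambda^T|\le3$.

Start from $\alpha_0=B/6$ and the corresponding reports. Let the agents in $S$ report together after even gaps $T_0,T_1,\ldots$ chosen so that $\sum_k2\lambda^{T_k}\le\frac12$. Then $\alpha_{k+1}=-(1-2\lambda^{T_k})\alpha_k$, and so $B/12\le|\alpha_k|\le B/6$ for all $k$. \hfill$\blacksquare$

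\medskip
\emph{Proof of Theorem~\ref{thm:majority}:}
The stragglers will carry a traveling square wave. We tune the dual curvature so that every harmonic of the wave is delayed by a comparable phase, which produces a peak of height about $\epsilon\log f$ at the wave front. This is the logarithm in the Hilbert transform of a jump. A related logarithm appears in Oswald's slow examples for successive over-relaxation~\cite{o94}.

\paragraph*{(i) The problem}
Let $m=f$. Let $Z$ be the signed cyclic shift, with $Ze_j=e_{j+1}$ for $j<f$ and $Ze_f=-e_1$. Its eigenvalues are $e^{\mathrm{i}\phi_k}$, where $\phi_k=\pi k/f$ and $k$ runs over the odd integers with $|k|<f$. All entries of its unit eigenvectors have modulus $f^{-1/2}$. Let $H$ have the same eigenvectors, with eigenvalues $2\delta|k|$. Then $H$ is real and symmetric, and $2\delta I\preceq H\preceq2f\delta I$.

Set $\kappa=\epsilon/4$, choose an integer $J\ge2f/\epsilon$, and define
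\[
W=(\kappa\beta H)^{1/2},\qquad V=\big(\beta(H-\delta I)/J\big)^{1/2},\qquad A=[\,W\ V\ \cdots\ V\,],
\]
with $J$ copies of $V$ and one agent for each column. Then $\|A\|^2\le3f\beta\delta$. Since $W^2\preceq\frac\epsilon2JV^2$, any set $S$ of at most $f$ agents has
\[
A_SA_S^T\preceq W^2+fV^2\preceq\epsilon JV^2\preceq\epsilon AA^T .
\]
Let $\mh=\frac B2\one$, $b=-\delta\mh$, and $h_i(x_i)=\frac\beta2x_i^2-\mh^TA_ix_i$. The first $f$ agents, which we call slow, have $X_i=[-1,1]$. The others have $X_i=[-R,R]$ and report in every round. The saddle point is $(0,\mh)$. Along the execution below, $\mu-\mh$ is bounded independently of $\rho$, $B$, and $R$. We may therefore fix $B$ and $R$ so large that the only active projections are those of the slow agents.

\paragraph*{(ii) The execution}
Let $y\in\R^f$ hold the slow agents' values, and let $z=-W(\mu-\mh)/\beta$. A slow agent $i$ that reports sends $\Pi_{[-1,1]}[z_i]$. Equation~\eqref{eq:dual} becomes
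\[
z(t+1)=(I-\rho H)z(t)-\rho\kappa Hy(t).
\]
Group the rounds into slots of length $\ell=\lceil1/(2\rho\delta f)\rceil$, and let $Q=(I-\rho H)^\ell$. If $y$ is constant during a slot, then that slot multiplies $z+\kappa y$ by $Q$. Since $2\rho\delta|k|\le\frac12$ and $1\le2\rho\delta f\ell\le\frac32$, the eigenvalues of $Q$ are $e^{-a_k}$ with $|k|/f\le a_k\le3|k|/f$.

Define
\[
y^j=-Z^j\one,\qquad z^j=Z^jz^0,\qquad z^0=\kappa\one+2\kappa\sum_{l\ge1}(QZ^{-1})^le_1 .
\]
Then $y^{j+1}-y^j=2Z^je_1$, so consecutive vectors $y^j$ differ in the sign of one entry. Because $Q$ commutes with $Z$,
\[
z^{j+1}+\kappa y^{j+1}=Q\big(z^j+\kappa y^{j+1}\big).
\]
Hence a slot that starts at $z^j$ with $y=y^{j+1}$ ends at $z^{j+1}$.

Start from $z^0$ and $y^1$, with the other agents at their minimizers. On reaching $z^j$, let the one slow agent $i$ with $Z^je_1=\pm e_i$ report. We have $z^j_i=\pm z^0_1$ and $y^{j+1}_i=\pm1$, with the same sign. The report therefore produces $y^{j+1}$, provided that $z^0_1\ge1$.

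\paragraph*{(iii) The height of the peak}
Expanding $e_1$ in eigenvectors and summing the Poisson kernel,
\[
z^0_1=\frac\kappa f\sum_k\Big(1+2\sum_{l\ge1}e^{-la_k}\cos l\phi_k\Big)=\frac\kappa f\sum_k\frac{\sinh a_k}{\cosh a_k-\cos\phi_k}.
\]
The reciprocal of the $k$th summand is
\[
\tanh\frac{a_k}2+\frac{1-\cos\phi_k}{\sinh a_k}\le\frac{a_k}2+\frac{\phi_k^2}{2a_k}\le\frac{1+\pi^2}{2}\cdot\frac{|k|}f\le\frac{11|k|}{2f}.
\]
Since $\sum_k1/|k|\ge\ln f$, we obtain $z^0_1\ge\epsilon\ln f/22\ge1$. The execution is periodic because $Z^{2f}=I$. Every slow agent reports once in every $f$ slots, and its value is always $\pm1$. \hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:broadcast}:}
We deliver messages according to the signs of the entries of $A$, an idea that goes back to Chazan and Miranker~\cite{cm69}. Agents beyond the first $f$ are given zero columns and always report, so we may take $N=f$.

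Let $A$ be the $k$-fold Kronecker power of the $4\times4$ matrix $\frac12\one\one^T-I$. It is orthogonal, its entries are $\pm f^{-1/2}$, and its rows and columns sum to $1$. The negative entries of each row therefore sum to $-g$, where $g=(\sqrt f-1)/2>\beta\delta$. Take $b=0$, $X_i=[-1,1]$, and $h_i(x_i)=\frac\beta2x_i^2$. The dual variable will always have the form $\alpha\one$, at which every report equals $-\min\{1,\alpha/\beta\}$.

Start with $\alpha>\beta$, and deliver the reports $-1$ to all dual agents. With no further reports, $\alpha$ follows $\alpha\mapsto\max\{0,\lambda\alpha-\rho\}$ and reaches $0$ in finitely many rounds. At that point, deliver agent $i$'s report $0$ only to the dual agents $c$ with $A_{ci}>0$. Every dual agent now evaluates its constraint as $g$, so $\alpha$ increases toward $\min\{B,g/\delta\}>\beta$. Once $\alpha>\beta$, repeat. Thus $\alpha$ equals $0$ infinitely often and exceeds $\beta$ infinitely often. \hfill$\blacksquare$

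\end{document}
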